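# A series test for the general iterative method with a countable family of nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether anything is lost when the nonexpansive mapping in the general iterative method is replaced by a countable family satisfying the AKTT-condition. The method involves a strongly positive operator $A$ of norm one, a Lipschitz mapping $\gamma f$ and step sizes $\alpha_n$, which we take to be nonincreasing. We assume a condition on $(A,\gamma f)$ that is weaker than the usual contraction condition and gives strong convergence for every single mapping. For a family, the iterates then either converge strongly or satisfy $\alpha_n\|x_n\|\to\infty$. Suppose also that $f$ is a bounded perturbation of a positively homogeneous mapping and that $\sum\alpha_n^2<\infty$. Then the method converges for all families if and only if $\sum_n e^{-\kappa s_n}=\infty$, where $s_n=\alpha_0+\dots+\alpha_{n-1}$ and $\kappa$ is a maximal cycle mean determined by $A$ and $\gamma f$. For affine $f$ we determine the convergence thresholds in $\gamma$ for single mappings and for families. They agree for all $A$ and all affine $f$ if and only if $\liminf s_n/\log n\le 2+2\sqrt2$.

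**Mathematics Subject Classification:** 47H09, 47H10, 47J25

**Keywords:** countable family of nonexpansive mappings, AKTT-condition, variational inequality, general iterative method, step sizes

## 1 Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space, and $A$ is a bounded linear operator on $H$ with $\|A\|=1$ and $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for some $\bar\gamma>0$. We write $F(T)$ for the fixed point set of a mapping $T$, and $P_C$ for the metric projection onto a nonempty closed convex set $C$. A mapping $B:C\to H$ is *$\beta$-inverse strongly monotone*, where $\beta>0$, if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ on $C$. The set of all $x\in C$ with $\langle Bx,y-x\rangle\ge0$ for every $y\in C$ is denoted by $VI(C,B)$.

Combining ideas of Xu [1] and Moudafi [2], Marino and Xu [3] studied the iteration
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n,$$
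where $T$ is nonexpansive and $f$ is a contraction with constant $L$. Klin-eam and Suantai [4] added a variational inequality:
$$x_{n+1}=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)TP_C(x_n-\lambda_nBx_n)\big).\tag{1.1}$$
Bunyawat and Suantai [5] replaced $T$ by a family $\{T_n\}$ satisfying the AKTT-condition of Aoyama, Kimura, Takahashi and Toyoda [6]:
$$x_{n+1}=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)T_nP_C(x_n-\lambda_nBx_n)\big).\tag{1.2}$$
The strong convergence theorems for these three schemes all assume
$$0<\gamma<\bar\gamma/L.\tag{1.3}$$

Later work allows Meir–Keeler contractions [7] or nonlinear $A$ [8], or gives rates [9], but keeps a hypothesis of contraction type. For the hybrid steepest descent method, strong monotonicity is enough [10, 11]. There the whole perturbation is evaluated at one point, whereas (1.2) evaluates $f$ and $A$ at different points.

Condition (1.3) is far from necessary, and this raises a question about the step from (1.1) to (1.2). *If the method converges for every single mapping, does it converge for every AKTT family?* We have not found this question in the literature.

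In this paper we show that the answer depends on the step sizes, which we assume to be nonincreasing. We define two numbers $\rho$ and $\kappa$ from $A$ and $\gamma f$. The condition $\rho<0$ follows from (1.3) and gives convergence of (1.1). Under this condition, (1.2) can fail only by escaping to infinity faster than $1/\alpha_n$ (Theorem 3.1). If $f$ is also a bounded perturbation of a positively homogeneous mapping and $\sum\alpha_n^2<\infty$, such an escape is possible exactly when
$$\sum_n\exp\big(-\kappa(\alpha_0+\dots+\alpha_{n-1})\big)<\infty$$
(Theorem 3.2). For affine $f$ this leads to the sharp constant $2+2\sqrt2$ (Theorem 4.4).

For example, let $H=\mathbb R^2$ and $A=\operatorname{diag}(a,1)$ with $0<a<1$, let $f$ be the quarter turn, and let $\alpha_n=c/(n+c+1)$. Condition (1.3) reads $\gamma<a$. The true threshold for single mappings is $(1+a)/2$, and the true threshold for families is
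$$\min\Big\{\tfrac{1+a}2,\ \sqrt{(a+1/c)(1+1/c)}\Big\}.$$

The reason for the difference is that the AKTT-condition controls $T_n$ only on bounded sets. A distant iterate can be turned in any direction, but only at the cost of a loss in norm. The series decides whether these losses can be afforded.

Some tools are classical. The averaging of almost-orbits in Step 3 below comes from Baillon's ergodic theorem [12], and cycle means are familiar from combinatorial optimization [13].

## 2 Preliminaries

From now on $f:H\to H$ is $L$-Lipschitz, $\gamma>0$, and
$$1>\alpha_0\ge\alpha_1\ge\dots>0,\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty .$$
We do not require $A$ to be self-adjoint or $f$ to be a contraction. Put
$$s_n=\sum_{k<n}\alpha_k,\qquad\sigma_n=\sum_{k<n}\alpha_k^2,\qquad\tau=\limsup_{n\to\infty}\frac{\log n}{s_n}\in[0,\infty].$$
Then $\sigma_n=o(s_n)$. The series $\sum e^{-ts_n}$ converges for $t>\tau$, by comparison with $\sum n^{-p}$ for some $p>1$. It diverges for $t<\tau$, because convergence forces $t>0$ and $\sup_n ne^{-ts_n}<\infty$.

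We also use Abel's inequality: if $\mu_0\ge\mu_1\ge\dots\ge0$ and all partial sums of $\sum c_i$ are at most $d\ge0$, then all partial sums of $\sum\mu_ic_i$ are at most $d\mu_0$.

A family of nonexpansive mappings $T_n:C\to C$ satisfies the *AKTT-condition* if
$$\sum_n\sup_{z\in D}\|T_{n+1}z-T_nz\|<\infty$$
for each bounded $D\subset C$. It then converges uniformly on bounded sets to a nonexpansive mapping $T$. As in [5], the condition includes the requirement $F(T)=\bigcap_nF(T_n)$.

An *admissible problem* consists of a nonempty closed convex set $C$, such a family, a $\beta$-inverse strongly monotone mapping $B$, and numbers $\lambda_n\in(0,2\beta)$ with $\lambda_n\to\lambda\in(0,2\beta)$, such that
$$F:=\bigcap_nF(T_n)\cap VI(C,B)\ne\emptyset .$$
We call the problem *single* if $T_n=T$ for all $n$. A *run* is a sequence generated by (1.2) from some $x_0\in C$.

**Lemma 2.1** *For an admissible problem put $W_n=T_nP_C(I-\lambda_nB)$ and $W=TP_C(I-\lambda B)$. These mappings are nonexpansive and fix every point of $F$. Moreover $F(W)=F$, and $W_n\to W$ uniformly on bounded sets. For a single problem, $\|W_nz-Wz\|\le|\lambda_n-\lambda|\,\|Bz\|$.*

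*Proof.* For $0<t<2\beta$, the mapping $V_t=P_C(I-tB)$ is averaged and has fixed point set $VI(C,B)$; see [14]. If $Wx=x$ and $p\in F$, then $\|x-p\|\le\|V_\lambda x-p\|$. Averagedness gives $V_\lambda x=x$, and hence $Tx=x$. The remaining assertions follow from
$$\|W_nz-Wz\|\le\|T_nV_{\lambda_n}z-TV_{\lambda_n}z\|+|\lambda_n-\lambda|\,\|Bz\|,$$
since $B$ is $1/\beta$-Lipschitz. ■

Let $S$ be the unit sphere of $H$ and put $b=\gamma L+1$. For $v,w\in S$ define
$$G(v,w)=\gamma\sup_{x\in H,\ r>0}\Big\langle\frac{f(x+rv)-f(x)}r,w\Big\rangle-\langle Aw,w\rangle .$$
This function is Lipschitz, and $|G|\le b$. Put
$$\rho=\lim_{N\to\infty}\frac1N\sup\Big\{\sum_{k<N}G(U^kv,U^{k+1}v):\ v\in S,\ U\text{ orthogonal}\Big\}.$$
The limit exists by subadditivity. Since $G\le\gamma L-\bar\gamma$, condition (1.3) implies $\rho<0$.

Taking $U=I$ gives $G(v,v)\le\rho$. Thus, if $\rho<0$, the Lipschitz mapping $A-\gamma f$ is strongly monotone. Each admissible problem then has a unique $q\in F$ with
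$$\langle\gamma f(q)-Aq,\,p-q\rangle\le0\qquad\forall p\in F.\tag{2.1}$$

**Lemma 2.2** *Let $\rho<-\eta<0$. For all sufficiently large $N$, if $v_0,\dots,v_N\in S$ and*
$$\|v_{i+1}-v_{j+1}\|\le\|v_i-v_j\|+1/N\qquad(0\le i,j<N),$$
*then $\sum_{k<N}G(v_k,v_{k+1})\le-\eta N$.*

*Proof.* Take $\rho<-\eta''<-\eta'<-\eta$. Choose $m$ so that $\sum_{k<m}G(U^kv,U^{k+1}v)\le-\eta''m$ for all $U$ and $v$. Define the *defect* of $w_0,\dots,w_m\in S$ to be
$$\max_{0\le i,j<m}\big|\,\|w_{i+1}-w_{j+1}\|-\|w_i-w_j\|\,\big| .$$
The vectors lie in a subspace of dimension $\min\{m+1,\dim H\}$. If the defect is zero, the assignment $w_i\mapsto w_{i+1}$ extends to an orthogonal operator on that subspace, and hence on $H$. By compactness in this fixed dimension, a string of small defect is uniformly close to a string of defect zero. Since $G$ is Lipschitz, there is $\delta>0$ such that defect at most $\delta$ implies $\sum_{k<m}G(w_k,w_{k+1})\le-\eta'm$.

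For $1\le k<m$, the numbers $a_{i,k}=\|v_i-v_{i+k}\|$ lie in $[0,2]$ and increase by at most $1/N$ when $i$ increases by one. Hence $\sum_i|a_{i+1,k}-a_{i,k}|\le4$. Divide the $N$ steps into consecutive blocks of $m$ steps and a remainder. At most $4m/\delta$ blocks have defect greater than $\delta$. The total sum is therefore at most $-\eta'N+O(1)$. ■

For the series test we assume:

**(H)** There is a mapping $f_\infty$ with $f_\infty(tx)=tf_\infty(x)$ for $t\ge0$ and $D_0:=\sup_x\|f(x)-f_\infty(x)\|<\infty$.

This holds for affine mappings and their bounded Lipschitz perturbations. Since $f_\infty(x)=\lim_{t\to\infty}f(tx)/t$, the mapping $f_\infty$ is $L$-Lipschitz, and
$$\Gamma(v,w):=\gamma\langle f_\infty(v),w\rangle-\langle Aw,w\rangle\le G(v,w),\qquad|\Gamma|\le b .$$
Define the maximal cycle mean
$$\kappa=\sup\Big\{\frac1N\sum_{k<N}\Gamma(v_k,v_{k+1}):\ N\ge1,\ v_k\in S,\ v_N=v_0\Big\}.$$

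**Lemma 2.3** *Assume* (H).

*(i) For any $v_0,\dots,v_N\in S$, we have $\sum_{k<N}\Gamma(v_k,v_{k+1})\le N\kappa+2b$.*

*(ii) For each $m$ there are $w_{m+1},w_{m+2},\ldots\in S$ and a constant $d$ such that, for every $w_m\in S$,*
$$\sum_{k=m}^{n-1}\alpha_k\Gamma(w_k,w_{k+1})\ge\kappa s_n-d\qquad(n\ge m).$$

*Proof.* For (i), close the string by one further step and use $|\Gamma|\le b$ and $\kappa\le b$.

For (ii), note that for each $N$ some string of $N$ steps has sum at least $N\kappa-1$. To find one, take a cycle with mean greater than $\kappa-1/N$, repeat it, and average over the starting point.

Choose $m=n_0<n_1<\cdots$ with $\sum_j\alpha_{n_j}<\infty$, and place such a string on each interval $[n_j,n_{j+1}]$. Changing its two end vectors costs at most $4b$. So the strings can be joined, with $w_m$ arbitrary, in such a way that the sum of $\Gamma-\kappa$ over each interval is at least $-1-4b$. By (i), the sum over any initial part of an interval is at least $-1-6b$. Abel's inequality on each interval now gives
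$$\sum_{k=m}^{n-1}\alpha_k\big(\Gamma(w_k,w_{k+1})-\kappa\big)\ge-(1+6b)\sum_j\alpha_{n_j}.\qquad■$$

## 3 Main results

We first show that a run can fail to converge in only one way.

**Theorem 3.1** *Assume $\rho<0$, and let $\{x_n\}$ be a run of an admissible problem. Then either $\{x_n\}$ converges strongly to the solution $q$ of* (2.1), *or $\alpha_n\|x_n\|\to\infty$. For a single problem the first alternative always holds.*

*Proof.* Fix $\eta$ with $\rho<-\eta<0$. Put $g=\gamma f(q)-Aq$, $M=\|g\|+b$, and
$$u_n=W_nx_n,\qquad h_n=\gamma f(x_n)-Au_n,\qquad r_n=\|x_n-q\|,\qquad\ell_n=r_n-\|u_n-q\|\ge0 .$$
Thus $x_{n+1}=P_C(u_n+\alpha_nh_n)$. Write $x_n=q+r_nv_n$ with $v_n\in S$. When $r_{n+1}=0$, choose $v_{n+1}$ so that $\langle u_n+\alpha_nh_n-q,v_{n+1}\rangle\ge0$.

*Step 1. An estimate over $N$ steps.* We have
$$h_n=g+\gamma\big(f(x_n)-f(q)\big)-A(u_n-q),$$
so $\|h_n\|\le M(1+r_n)$. Since $u_n\in C$,
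$$\|x_{n+1}-u_n\|\le M\alpha_n(1+r_n),\qquad|r_{n+1}-r_n+\ell_n|\le M\alpha_n(1+r_n).\tag{3.1}$$
In particular, $\|u_n-q-r_nv_{n+1}\|\le\ell_n+2M\alpha_n(1+r_n)$. The characterization of $P_C$ gives
$$r_{n+1}\le\langle u_n+\alpha_nh_n-q,v_{n+1}\rangle\le r_n-\ell_n+\alpha_n\langle h_n,v_{n+1}\rangle .$$
Therefore
$$r_{n+1}\le r_n-(1-\alpha_n)\ell_n+\alpha_n\big(r_nG(v_n,v_{n+1})+\langle g,v_{n+1}\rangle\big)+2M\alpha_n^2(1+r_n).\tag{3.2}$$

Fix $N$ and set
$$\Lambda_n=\sum_{k<N}\ell_{n+k},\qquad\Sigma_n=\sum_{k<N}G(v_{n+k},v_{n+k+1}),\qquad\Delta_n=\alpha_n^2+\alpha_n-\alpha_{n+N}\le2\alpha_n .$$
For large $n$ and $0\le k\le N$, (3.1) gives
$$1+r_{n+k}\le2(1+r_n),\qquad|r_{n+k}-r_n|\le\Lambda_n+2NM\alpha_n(1+r_n).\tag{3.3}$$
Sum (3.2) over $N$ steps. In the first-order terms, replacing $\alpha_{n+k}$ by $\alpha_n$ costs at most $2NM(\alpha_n-\alpha_{n+N})(1+r_n)$. Replacing $r_{n+k}$ by $r_n$ then costs at most $NM\alpha_n\big(\Lambda_n+2NM\alpha_n(1+r_n)\big)$. Hence there is a constant $M_N$ such that, for large $n$,
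$$r_{n+N}\le r_n-\tfrac12\Lambda_n+\alpha_n\Big(r_n\Sigma_n+\sum_{k=1}^N\langle g,v_{n+k}\rangle\Big)+M_N\Delta_n(1+r_n).\tag{3.4}$$

*Step 2. Small losses force a negative sum.* Let $N$ be large enough for Lemma 2.2, put $\theta=(6N)^{-2}$, and fix $0<\varepsilon\le R<\infty$. We claim that, for all large $n$,
$$r_n\ge\varepsilon\ \text{ and }\ \Lambda_n\le\theta\min\{r_n,R\}\quad\Longrightarrow\quad\Sigma_n\le-\eta N.\tag{3.5}$$
For a single problem, $R=\infty$ is also allowed.

Put $t=\frac12\min\{r_n,R\}$, and let $n\le j<n+N$. By (3.3), for large $n$ we have $r_j\ge\|u_j-q\|\ge r_n/2\ge t$. Thus $z_j=q+tv_j$ belongs to $C$. Nonexpansiveness gives
$$\|W_jz_j-q\|\le t,\qquad\|u_j-W_jz_j\|\le r_j-t .$$
With $e=(u_j-q)/\|u_j-q\|$, it follows that $\langle W_jz_j-q,e\rangle\ge t-\ell_j$. Hence
$$\|W_jz_j-q-te\|^2\le2t\ell_j\le4\theta t^2 .$$
By (3.1) and (3.3), $\|e-v_{j+1}\|\le8M\alpha_n(1+1/\varepsilon)$. By Lemma 2.1, $\|W_jz_j-Wz_j\|=o(1)\,t$ uniformly for $\varepsilon/2\le t\le R/2$. For a single problem this remains true with $R=\infty$, because $\|Bz_j\|\le\|Bq\|+t/\beta$. Consequently, for large $n$,
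$$\|Wz_j-q-tv_{j+1}\|\le3\sqrt\theta\,t=\frac t{2N}.$$
Since $W$ is nonexpansive, $v_n,\dots,v_{n+N}$ satisfy the hypothesis of Lemma 2.2. This proves (3.5).

*Step 3. A bounded run converges to $q$.* Suppose the run is bounded. Then $\|x_{n+1}-Wx_n\|\to0$. Fix $\varepsilon>0$. For all sufficiently large $N$,
$$\limsup_{n\to\infty}\frac1N\sum_{k=1}^N\langle g,x_{n+k}-q\rangle<\frac{\eta\varepsilon^2}2.\tag{3.6}$$
Otherwise there are $N_j,n_j\to\infty$ such that the means $N_j^{-1}\sum_{k=1}^{N_j}x_{n_j+k}$ converge weakly to some $z\in C$ with $\langle g,z-q\rangle>0$. The inequality $\|x_{k+1}-Wz\|^2\le\|x_k-z\|^2+o(1)$ can be written as
$$\|z-Wz\|^2+2\langle x_{k+1}-z,z-Wz\rangle\le\|x_k-z\|^2-\|x_{k+1}-z\|^2+o(1).$$
Averaging over $n_j\le k<n_j+N_j$ gives $Wz=z$. Thus $z\in F$, contrary to (2.1).

Fix $N$ satisfying (3.6) and Lemma 2.2. Let $n$ be large, with $r_n\ge\varepsilon$. If $\Lambda_n>\sqrt{\alpha_n}$, then (3.4) gives $r_{n+N}\le r_n-\frac12\sqrt{\alpha_n}+O(\alpha_n)$.

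If $\Lambda_n\le\sqrt{\alpha_n}$, then $\Sigma_n\le-\eta N$ by (3.5) with $R=\varepsilon$. Also $r_{n+k}=r_n+o(1)$ for $k\le N$, so (3.6) gives
$$\sum_{k=1}^N\langle g,v_{n+k}\rangle\le\tfrac12\eta\varepsilon N+o(1).$$
In both cases, for a suitable constant $M'$, the numbers $y_n=r_n+M'\alpha_n$ satisfy
$$y_{n+N}\le y_n-\tfrac14\eta\varepsilon N\alpha_n .$$

If instead $r_n<\varepsilon$ and $n$ is large, then $y_{n+N}\le2\varepsilon$ by (3.1). By monotonicity, $\sum\alpha_n$ diverges along every progression of difference $N$. Along each such progression, $r_n<\varepsilon$ must therefore occur for some large $n$, and $y_n\le2\varepsilon$ from the next term on. Hence $\limsup r_n\le2\varepsilon$, and $x_n\to q$.

*Step 4. The alternative.* Suppose $\liminf\alpha_nr_n<Q<\infty$. We show that the run is bounded. Fix $N$ as in Step 2 and put $r_*=1+4\|g\|/\eta$. By (3.4), there is a constant $M''$ such that, for large $n$ with $r_n\ge r_*$,
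$$r_{n+N}\le r_n-\tfrac12\Lambda_n+M''\alpha_nr_n.\tag{3.7}$$
Take $R=\max\{r_*,4M''Q/\theta\}$. We claim that, for large $n$ with $r_n\ge r_*$ and $\alpha_nr_n\le2Q$,
$$r_{n+N}\le r_n\exp\big(2M_N(\alpha_n-\alpha_{n+N})\big).\tag{3.8}$$
If $\Lambda_n\le\theta\min\{r_n,R\}$, this follows from (3.4) and (3.5). Otherwise
$$M''\alpha_nr_n\le\tfrac12\theta\min\{r_n,R\}<\tfrac12\Lambda_n,$$
and it follows from (3.7). When $r_n<r_*$, (3.3) gives $r_{n+N}\le2+2r_*$.

Choose a large $m$ with $\alpha_m\max\{r_m,2+2r_*\}\le Q$ and $e^{2M_N\alpha_m}\le2$. Induction along $n=m+jN$ gives
$$r_n\le\max\{r_m,2+2r_*\}\,e^{2M_N(\alpha_m-\alpha_n)} .$$
Indeed, since $\alpha_n\le\alpha_m$, this bound maintains the hypothesis $\alpha_nr_n\le2Q$. By (3.3) the whole run is bounded, and Step 3 applies.

For a single problem take $R=\infty$. Then (3.8) holds without any restriction on $\alpha_nr_n$, and the same induction shows that every run is bounded. ■

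The next theorem determines when the second alternative can occur.

**Theorem 3.2** *Assume $\rho<0$ and* (H). *Consider the property*

**(P)** *every run of every admissible problem converges strongly to the solution of* (2.1).

*(i) If $\sum\alpha_n^2<\infty$, then* (P) *holds if and only if*
$$\sum_ne^{-\kappa s_n}=\infty .$$

*(ii) Without square summability,* (P) *holds if $\kappa<\tau$ and fails if $\kappa>\tau$.*

*In each of these cases of failure there is a run with $\|x_n\|\to\infty$ for which $C=H$, $B=0$, and $T_n$ vanishes on every bounded set for all sufficiently large $n$.*

*Proof.* We prove two statements.

(a) If (P) fails, then $\sum_n\exp(-\kappa s_n-D\sigma_n)<\infty$ for some $D>0$.

(b) There is $D>0$ such that a divergent run of the stated kind exists whenever $\sum_n\exp(-\kappa s_n+D\sigma_n)<\infty$.

These imply (i), where $\sigma_n$ is bounded, and (ii), because $\sigma_n=o(s_n)$.

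*Proof of* (a). Take a run that does not converge to $q$, and keep the preceding notation. By Theorem 3.1, $\alpha_nr_n\to\infty$. Choose $N$ as in Step 2 with $\eta N/2\ge2b+1$, and put
$$\Sigma_n^\infty=\sum_{k<N}\Gamma(v_{n+k},v_{n+k+1})\le\Sigma_n .$$
By (H), $\|f(q+rv)-f(q)-rf_\infty(v)\|$ is bounded for $r\ge0$ and $v\in S$. Thus (3.2) holds with $G$ replaced by $\Gamma$ and $\langle g,v_{n+1}\rangle$ replaced by a constant. Repeating Step 1, we obtain, for some $D>0$ and all large $n$,
$$r_{n+N}\le r_n-\tfrac12\Lambda_n+\alpha_nr_n\Sigma_n^\infty+D(\alpha_n+\Delta_nr_n).$$

Call the block of $N$ steps starting at $n$ *cheap* if $\Lambda_n\le4$. By (3.5) with $R=4/\theta$, a cheap block with large $n$ has $\Sigma_n^\infty\le-\eta N$. Put $\Sigma_n'=\Sigma_n^\infty+1$ for cheap blocks, and $\Sigma_n'=\Sigma_n^\infty$ for the others. Eventually $\alpha_nr_n\ge2$ and $D\alpha_n\le1$. For both kinds of block we then have
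$$r_{n+N}\le r_n\exp\big(\alpha_n\Sigma_n'+D\Delta_n\big)-1.\tag{3.9}$$

Let $n_j=m+jN$ with $m$ large, and put $\kappa'=\max\{\kappa,-\eta/2\}$. Consider the partial sums of $\sum_j(\Sigma'_{n_j}-N\kappa')$. By Lemma 2.3(i), each maximal sequence of consecutive blocks that are not cheap contributes at most $2b$. Each cheap block contributes at most $1-\eta N/2\le-2b$. Hence all the partial sums are at most $2b$.

By monotonicity, $N\sum_{i<j}\alpha_{n_i}=s_{n_j}+O(1)$. Abel's inequality therefore gives
$$\Theta_j:=\sum_{i<j}\big(\alpha_{n_i}\Sigma'_{n_i}+D\Delta_{n_i}\big)\le\kappa's_{n_j}+D\sigma_{n_j}+O(1).$$
Iterating (3.9), we get
$$0\le r_{n_j}e^{-\Theta_j}\le r_m-\sum_{i=1}^je^{-\Theta_i}.$$
So $\sum_n\exp(-\kappa's_n-D\sigma_n)$ converges along $n=n_j$. Its consecutive terms have bounded ratios, so the whole series converges. This is impossible if $\kappa'<0$. Hence $\kappa'=\kappa$, which proves (a).

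*Proof of* (b). Put $M_0=2\gamma L+\gamma D_0+1$, $D=3M_0^2$ and $\pi_n=\exp(\kappa s_n-D\sigma_n)$. Suppose that $\sum1/\pi_n<\infty$.

Choose $m\ge1$ with $4M_0\alpha_{m-1}\le1$, and take $w_n$ and $d$ from Lemma 2.3(ii). The vector $w_m$ will be specified below. With $\Gamma_k=\Gamma(w_k,w_{k+1})$, we have
$$\Pi_n:=\exp\sum_{k=m}^{n-1}\big(\alpha_k\Gamma_k-D\alpha_{k-1}^2\big)\ge e^{-d}\pi_n\qquad(n\ge m).$$
Choose $R_n\ge1$ tending to infinity so slowly that
$$Q:=\sum_{n\ge m}R_n\big(\pi_n^{-1}+\pi_{n+1}^{-1}\big)<\infty .$$

Let $C=H$ and $B=0$, and fix $e\in S$. For $n<m$ and $x_n\ne0$, define $T_nx=\pm\langle x,x_n/\|x_n\|\rangle e$. One of the two signs gives
$$\|x_{n+1}\|\ge\|(I-\alpha_nA)T_nx_n\|\ge(1-\alpha_n)\|x_n\| .$$
Starting with $\|x_0\|$ large, we can thus arrange that $\|x_m\|\ge4Qe^d$. Put $w_m=x_m/\|x_m\|$ and
$$T_nx=\max\{\langle x,w_n\rangle-R_n,\,0\}\,w_{n+1}\qquad(n\ge m).$$
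All the $T_n$ are nonexpansive and fix $0$. On each bounded set they eventually vanish. The AKTT-condition therefore holds with $T=0$, and $\bigcap_nF(T_n)=F(T)=\{0\}$.

For $n\ge m$ write $p_n=\langle x_n,w_n\rangle$ and $y_n=x_n-p_nw_n$. We prove by induction that
$$\frac{p_n}{\Pi_n}\ge p_m-2\sum_{k=m}^{n-1}\frac{R_k}{\Pi_{k+1}},\qquad\|y_n\|\le4M_0\alpha_{n-1}p_n.\tag{3.10}$$
Both inequalities hold for $n=m$. Suppose they hold for some $n$. The first gives
$$p_n\ge2Qe^d\Pi_n\ge2Q\pi_n\ge2R_n,$$
and the second gives $\|y_n\|\le p_n$. Consequently
$$x_{n+1}=(p_n-R_n)w_{n+1}+\alpha_nh_n,\qquad h_n=\gamma f(x_n)-(p_n-R_n)Aw_{n+1},$$
with $\|h_n\|\le M_0p_n$. It follows that $p_{n+1}\ge p_n/4$, and hence
$$\|y_{n+1}\|\le M_0\alpha_np_n\le4M_0\alpha_np_{n+1}.$$

Next, $\langle h_n,w_{n+1}\rangle\ge p_n\Gamma_n-\gamma L\|y_n\|-\gamma D_0$ and $\alpha_n\gamma D_0\le R_n$. Thus
$$p_{n+1}\ge p_n(1+t_n)-2R_n,\qquad t_n=\alpha_n\Gamma_n-4M_0\gamma L\alpha_{n-1}^2 .$$
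Here $|t_n|\le M_0\alpha_{n-1}\le1/4$, so
$$1+t_n\ge e^{t_n-t_n^2}\ge\Pi_{n+1}/\Pi_n .$$
This completes the induction. In particular, $\|x_n\|\ge p_n\ge2R_n\to\infty$. ■

**Corollary 3.3** *Assume $\rho<0$ and* (H).

*(i) For $\alpha_n=c/(n+c+1)$ with $c>0$, property* (P) *holds if and only if $c\kappa\le1$.*

*(ii) For $\alpha_n=(n+2)^{-p}$ with $1/2<p<1$, it holds if and only if $\kappa\le0$.*

*(iii) If $n\alpha_n\to0$, it always holds.*

*Proof.* In (i), $s_n=c\log n+O(1)$. In (ii), $s_n\sim n^{1-p}/(1-p)$. In (iii), $\tau=\infty$. Apply Theorem 3.2. ■

**Remark 3.4** For a Lipschitz mapping $f$ without (H), the proof of (a) works with $G$ in place of $\Gamma$. The convergence assertions of Theorem 3.2 therefore remain true when $\kappa$ is replaced by the maximal cycle mean of $G$. This mean is negative under (1.3), so we recover [5, Theorem 3.1] for nonincreasing step sizes. Theorem 3.2 does not decide the case $\kappa=\tau$ when $\sum\alpha_n^2=\infty$.

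## 4 Applications

In this section $f(x)=Kx+y$, where $K$ is bounded and linear. Then (H) holds and $G=\Gamma$. On the complexification of $H$, with inner product linear in the first variable, put
$$Z(\xi)=\gamma\langle K\xi,\xi\rangle,\qquad Y(\xi)=\operatorname{Re}\langle A\xi,\xi\rangle .$$
A vector $(e_1+ie_2)/\sqrt2$, with $e_1,e_2\in H$ orthonormal, will be called *circular*. Let $\mathcal E$ consist of the real unit vectors and the circular vectors, and set
$$\rho_0=\sup_{\xi\in\mathcal E}\big(|Z(\xi)|-Y(\xi)\big).$$

**Lemma 4.1** *We have $\rho\le\rho_0$ and $\kappa\le\sup_{\|\xi\|=1}\big(|Z(\xi)|-Y(\xi)\big)$. If $\rho_0\le0$, then*
$$\kappa\le\frac{\sqrt2-1}2+\rho_0.\tag{4.1}$$

*Proof.* For a cycle $v_0,\dots,v_N=v_0$ in $S$ and for $\zeta^N=1$, put $\xi_\zeta=N^{-1/2}\sum_{k<N}\zeta^{-k}v_k$. Parseval's identity gives $\sum_\zeta\|\xi_\zeta\|^2=N$ and
$$\sum_{k<N}\Gamma(v_k,v_{k+1})=\sum_\zeta\big(\operatorname{Re}(\bar\zeta Z(\xi_\zeta))-Y(\xi_\zeta)\big).\tag{4.2}$$
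The first bound for $\kappa$ follows.

Now let $v_k=U^kv$ for $k<N$, with $U$ orthogonal. Closing this string by $v_N=v$ instead of $U^Nv$ changes its sum by at most $2b$. Direct calculation gives
$$\sum_\zeta\|U\xi_\zeta-\zeta\xi_\zeta\|^2=\|U^Nv-v\|^2\le4.\tag{4.3}$$
For $\xi=y_1+iy_2$ put $[\xi]=\|y_1\|^2-\|y_2\|^2+2i\langle y_1,y_2\rangle$. Then $[U\xi]=[\xi]$ and $[\zeta\xi]=\zeta^2[\xi]$. If $\|\xi\|=1$ and $\|U\xi-\zeta\xi\|\le\delta$, it follows that $|1-\zeta^2|\,|[\xi]|\le2\delta$. So one of these two factors is at most $\sqrt{2\delta}$.

If the first factor is small, then $\zeta$ is close to $\pm1$, and $\operatorname{Re}(\bar\zeta Z(\xi))-Y(\xi)$ is close to
$$\sum_{j=1}^2\big(\pm Z(y_j)-Y(y_j)\big)\le\rho_0 .$$
If the second is small, then $\xi$ is close to a circular vector. Thus for each $\varepsilon>0$ there is $\delta>0$, independent of $U$ and $\zeta$, such that
$$\operatorname{Re}(\bar\zeta Z(\xi))-Y(\xi)\le(\rho_0+\varepsilon)\|\xi\|^2\quad\text{whenever}\quad\|U\xi-\zeta\xi\|\le\delta\|\xi\| .$$
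By (4.3), the remaining $\xi_\zeta$ have total squared norm at most $4/\delta^2$. The sum (4.2) is therefore at most $(\rho_0+\varepsilon)N+O(1)$, and $\rho\le\rho_0$.

Finally, let $\rho_0\le0$ and put $Y'(\xi)=Y(\xi)+\rho_0\|\xi\|^2$. Then $|Z|\le Y'$ on $\mathcal E$. Multiply a unit vector $\xi$ by a unimodular scalar so that $t=[\xi]\ge0$; this changes neither $Z$ nor $Y$. If $t=1$, then $\xi$ is real and $|Z(\xi)|\le Y'(\xi)$. Otherwise
$$\xi=\sqrt{\tfrac{1+t}2}\,e_1+i\sqrt{\tfrac{1-t}2}\,e_2$$
with $e_1,e_2$ orthonormal. Put $a_j=Y'(e_j)\in[0,1]$, $\bar a=(a_1+a_2)/2$, and $z_1+iz_2=Z\big((e_1+ie_2)/\sqrt2\big)$. Then
$$Z(\xi)=tZ(e_1)+(1-t)z_1+iz_2\sqrt{1-t^2},\qquad Y'(\xi)=ta_1+(1-t)\bar a .$$
Using $|Z(e_1)|\le a_1$, $z_1^2+z_2^2\le\bar a^2$ and $a_1|z_1|-z_1^2\le a_1^2/4$, we obtain
$$\begin{aligned}|Z(\xi)|^2&\le t^2a_1^2+2t(1-t)\big(a_1|z_1|-z_1^2\big)+(1-t^2)\bar a^2\\&\le Y'(\xi)^2+\tfrac12t(1-t)a_2^2 .\end{aligned}$$
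Now $Y'(\xi)\ge(1-t)a_2/2$, and $s\mapsto\sqrt{s^2+c}-s$ is nonincreasing for $c\ge0$. Hence
$$|Z(\xi)|-Y'(\xi)\le\frac{a_2}2\big(\sqrt{1-t^2}+t-1\big)\le\frac{\sqrt2-1}2 .$$
This proves (4.1). ■

Fix $A$, $f$ and $\{\alpha_n\}$. Let $\gamma_{\rm fam}$ be the supremum of all $\gamma_0$ such that, for $0<\gamma<\gamma_0$, every run of every admissible problem converges strongly. Define $\gamma_{\rm one}$ in the same way using single problems. Clearly $\gamma_{\rm fam}\le\gamma_{\rm one}$. We write $\kappa(\gamma)$ to show the dependence of $\kappa$ on $\gamma$.

**Theorem 4.2** *For affine $f$,*
$$\gamma_{\rm one}=\inf_{\xi\in\mathcal E}\frac{Y(\xi)}{|\langle K\xi,\xi\rangle|},\qquad\gamma_{\rm fam}=\min\big\{\gamma_{\rm one},\ \sup\{\gamma>0:\kappa(\gamma)<\tau\}\big\},$$
*where a quotient with zero denominator is $\infty$. Moreover, $\rho_0<0$ whenever $\gamma<\gamma_{\rm one}$.*

*Proof.* Denote the infimum by $\gamma_*$. For $\gamma<\gamma_*$ we have
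$$\rho\le\rho_0\le-(1-\gamma/\gamma_*)\bar\gamma<0,$$
so Theorem 3.1 gives $\gamma_{\rm one}\ge\gamma_*$.

For $\gamma>\gamma_*$, choose $\xi\in\mathcal E$ with $|Z(\xi)|>Y(\xi)$, and put $\zeta=Z(\xi)/|Z(\xi)|$. Let $E$ be the line or plane spanned by the real and imaginary parts of $\xi$. Let $U$ be the orthogonal operator on $E$ with $U\xi=\zeta\xi$. Take $C=E$, $B=0$ and $T=U$. The difference of two runs satisfies
$$d_{n+1}=(I+\alpha_nX)Ud_n,\qquad X=P_E(\gamma KU^{-1}-A)|_E,$$
and $\operatorname{tr}X=(\dim E)\big(|Z(\xi)|-Y(\xi)\big)>0$. Thus $\prod_n|\det(I+\alpha_nX)|=\infty$ unless a factor vanishes.

With $E$ and $U$ fixed, each of these determinants is a polynomial in $\gamma$ that is nonzero at $\gamma=0$. After an arbitrarily small increase of $\gamma$, no factor vanishes and the trace is still positive. Some run is then unbounded. Hence $\gamma_{\rm one}=\gamma_*$.

The function $\kappa(\gamma)$ is convex, and $\kappa(0)<0\le\tau$. So $\kappa(\gamma)<\tau$ below the displayed supremum, and $\kappa(\gamma)>\tau$ above it. The formula for $\gamma_{\rm fam}$ follows from Theorem 3.2(ii). ■

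**Example 4.3** Let $H=\mathbb R^2$, $A=\operatorname{diag}(a,1)$ with $0<a<1$, and $f=J$, where $J(x_1,x_2)=(-x_2,x_1)$. On real vectors $Z=0$. On circular vectors $|Z|=\gamma$ and $Y=(1+a)/2$. Therefore $\gamma_{\rm one}=(1+a)/2$.

Lemma 4.1 gives
$$\kappa\le\max_{u^2+v^2=1}\big(2\gamma uv-au^2-v^2\big).$$
The cycle $(u,v),(-u,v),(-u,-v),(u,-v)$ attains this bound. Hence
$$\kappa=\sqrt{\gamma^2+\tfrac14(1-a)^2}-\tfrac12(1+a),\qquad\gamma_{\rm fam}=\min\Big\{\tfrac{1+a}2,\ \sqrt{(a+\tau)(1+\tau)}\Big\}.$$
When $\tau=0$, the bound in (1.3), the threshold for families and the threshold for single mappings are respectively the minimum, the geometric mean and the arithmetic mean of the eigenvalues of $A$.

Only the product $\gamma f$ enters the iteration, so the same behaviour occurs for contractions. Take $a=1/25$, $f=\frac9{25}J$, $\gamma=1$ and $\alpha_n=c/(n+c+1)$. Then $\rho<0$ and $\kappa=2/25$. Scheme (1.1) converges for every $c>0$, while (1.2) converges for all admissible problems if and only if $c\le25/2$.

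We can now identify the step sizes for which passing to a family never lowers the threshold.

**Theorem 4.4** *For step sizes as in Section 2, the following are equivalent.*

*(i) $\gamma_{\rm fam}=\gamma_{\rm one}$ for every real Hilbert space, every strongly positive $A$ with $\|A\|=1$, and every Lipschitz affine $f$.*

*(ii) $\displaystyle\liminf_{n\to\infty}\frac{\alpha_0+\dots+\alpha_{n-1}}{\log n}\le2+2\sqrt2$.*

*In particular, for $\alpha_n=c/(n+c+1)$, statement (i) holds if and only if $c\le2+2\sqrt2$.*

*Proof.* Condition (ii) says that $\tau\ge(\sqrt2-1)/2$. Suppose it holds, and let $\gamma<\gamma_{\rm one}$. Then $\rho\le\rho_0<0$, and (4.1) gives $\kappa<\tau$. By Theorem 3.2(ii), every run of every admissible problem converges. This proves (i).

If (ii) fails, then $\tau(1+\tau)<1/4$. For sufficiently small $a>0$ we have $(a+\tau)(1+\tau)<(1+a)^2/4$, and Example 4.3 gives $\gamma_{\rm fam}<\gamma_{\rm one}$. ■
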